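# On the worst-case convergence exponents of switching points in sparse optimal control of the one-dimensional heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A box-constrained boundary control problem for the one-dimensional heat equation is studied, with terminal tracking, an $L^1$ control cost, and a Tikhonov parameter $\nu$. Suppose that the switching function for $\nu=0$ has an interior zero of order $n$. Tröltzsch and Wachsmuth proved that the nearby switching points for $\nu>0$ lie within $O(\nu^{1/(2n)})$ of this zero. We determine the largest exponent that is valid for all targets. It is $1/2$ for $n=1$, $1/4$ for $n=3$, $1/(2n-2)$ for even $n$, and $1/(2n-4)$ for odd $n\ge5$. Larger exponents fail already for continuous targets. For a positive Robin coefficient and a Baire generic target in $L^2$, there are infinitely many switching points, all are simple, and the best exponent at each of them is $1/2$.

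## 1. Introduction

We ask how fast switching points converge, as $\nu\searrow0$, in the problem

$$\min\ \frac12\int_0^1|y(x,T)-y_\Omega(x)|^2\,dx+\frac\nu2\int_0^T|u|^2\,dt+\mu\int_0^T|u|\,dt, \tag{P$_\nu$}$$

where the control satisfies $a\le u\le b$ and the state solves

$$y_t=y_{xx}\ \text{ in }(0,1)\times(0,T),\qquad y_x(0,t)=0,\qquad y_x(1,t)+\alpha y(1,t)=u(t),\qquad y(x,0)=0.$$

For $\mu=0$, bang-bang principles and the behavior of switching points are classical subjects, see [5, 6]. Controls with finitely many prescribed switching points were constructed in [12]. Christof [1] found a target in $L^2(0,1)$ for which infinitely many switches occur when $\alpha=\mu=\nu=0$.

Regularization errors of controls are usually estimated under source or measure conditions [3, 14]. Without such conditions, the state error is known to be $o(\nu^{1/2})$, see [3, Thm. 6] for $\mu=0$. For ordinary differential equations, Hölder stability of the switching structure at multiple zeros is treated in [4].

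The closest work is that of Tröltzsch and Wachsmuth [13], who considered $\mu>0$ and continuous targets. Let $\bar\varphi$ be the trace at $x=1$ of the adjoint state for $\nu=0$, and let $\bar t\in(0,T)$ be a zero of order $n$ of $\bar\varphi-\mu$. The optimal control jumps at $\bar t$ if $n$ is odd. If $n$ is even it does not jump, but regularization may create switching points there. By [13, Thm. 8], all switching points $t_\nu$ near $\bar t$ satisfy $|t_\nu-\bar t|\le C\nu^{1/(2n)}$. We know of no later improvement of this estimate and of no matching lower bound.

We show that the exponent $1/(2n)$ is optimal if and only if $n=1$, and we find the optimal exponent for every $n$. Put

$$\kappa_1=1,\qquad \kappa_3=2,\qquad \kappa_n=n-1\ \ (n\text{ even}),\qquad \kappa_n=n-2\ \ (n\ge5\text{ odd}).$$

Theorem 1 gives $|t_\nu-\bar t|\le C\nu^{1/(2\kappa_n)}$, with no assumption on the other switching points. Theorem 2 gives, for every $n$, continuous targets for which no larger exponent is valid.

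| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| exponent in [13] | 1/2 | 1/4 | 1/6 | 1/8 | 1/10 | 1/12 | 1/14 |
| optimal exponent | 1/2 | 1/2 | 1/4 | 1/6 | 1/6 | 1/10 | 1/10 |

The lower bounds hold along sequences $\nu_k\to0$ and concern the exponent only. Logarithmic factors are not determined.

In particular, a simple switching point far from $T$ may converge with no exponent above $1/2$. The cause is not local. A cluster of $2m$ switching points of diameter $h$ near the final time can move the final state by $h^{m+1}$ when $\nu\sim h^{2m}$, and this error is felt at $\bar t$. For $\alpha>0$ and targets in $L^2$, this slow convergence is generic (Theorem 3). The upper bounds rest on a solution of the adjoint equation whose trace has a prescribed, possibly infinite, set of zeros.

**Assumption 1 (Data).** The numbers $T>0$, $\mu>0$, $\alpha\ge0$ and $a<0<b$ are arbitrary but fixed, and $y_\Omega\in L^2(0,1)$.

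We write $A=|a|$, and $\|\cdot\|$, $(\cdot,\cdot)$ refer to $L^2(0,1)$. The positive constants $c,C$ do not depend on $\nu$, nor on the parameter $h$ of Section 4. From now on, all functions of time are written in the variable $s=T-t$.

## 2. Fourier expansion and optimality conditions

### 2.1. Fourier expansion

Let $\rho_1<\rho_2<\dots$ be the non-negative solutions of $\rho\tan\rho=\alpha$. Then $\rho_k-(k-1)\pi\to0$ and $\inf_k|\cos\rho_k|>0$. Set

$$\lambda_k=\rho_k^2,\qquad \chi_k(x)=\cos(\rho_kx)/\cos\rho_k.$$

The $\chi_k$ are uniformly bounded and form an orthogonal basis of $L^2(0,1)$ with $\inf_k\|\chi_k\|>0$. Their linear span $\mathcal T$ is dense in $H^1(0,1)$, hence in $C[0,1]$. For $q=\sum q_k\chi_k$ and $u\in L^2(0,T)$ define

$$\Phi q(s)=\sum_kq_ke^{-\lambda_ks},\qquad Su=\sum_k\frac{\chi_k}{\|\chi_k\|^2}\int_0^Te^{-\lambda_ks}u(s)\,ds.$$

Then $Su$ is the final state, and $\Phi q$ is the trace at $x=1$ of the adjoint state with final value $q$. We have

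$$(Su,q)=\int_0^Tu\,\Phi q\,ds. \tag{2.1}$$

The function $\Phi q$ is holomorphic for $\operatorname{Re}s>0$, and the Cauchy–Schwarz inequality gives

$$|\Phi q(s)|\le C(\operatorname{Re}s)^{-1/4}\|q\|,\qquad 0<\operatorname{Re}s\le2T. \tag{2.2}$$

On compact subsets of $(0,\infty)$, each derivative of $\Phi q$ is bounded by $C\|q\|$, and it converges uniformly when $q$ converges weakly. For $q\in\mathcal T$, the function $\Phi q$ is entire and $\Phi q(0)=q(1)$.

Zeros are counted with multiplicity in the next lemma.

**Lemma 1.**

(i) If $q\ne0$ and the sequence $(q_k)$ has at most $N$ sign changes, then $\Phi q$ has at most $N$ zeros in $(0,\infty)$.

(ii) A nonzero function $\sum_iP_i(x)e^{c_ix}$, with distinct real $c_i$ and real polynomials of degrees $\deg P_i<d_i$, has fewer than $\sum_id_i$ real zeros.

(iii) Let finitely many real points with multiplicities of sum $D$ be given. Any Hermite data at these points are attained by $\Phi q$ for exactly one $q\in\operatorname{span}\{\chi_1,\dots,\chi_D\}$. There is also $q\in\mathcal T$ such that $\Phi q$ has exactly these real zeros, with exactly these multiplicities.

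*Proof.* Statement (i) is Descartes' rule for Dirichlet series. For (i) and (ii) see [10, Part V, Ch. 1]. Statement (iii) follows from (ii) by linear algebra, using $D$ and $D+1$ exponentials, respectively. ∎

### 2.2. Optimality conditions

For $\nu\ge0$, let $u_\nu$ be optimal for (P$_\nu$). The residual $p_\nu=Su_\nu-y_\Omega$ is unique. We put $\varphi_\nu=\Phi p_\nu$, and for $\nu=0$ we write $\bar u,\bar p,\bar\varphi$.

By convexity, optimality is equivalent to the condition that $u_\nu(s)$ minimizes $w\mapsto\varphi_\nu(s)w+\frac\nu2w^2+\mu|w|$ over $[a,b]$ for almost all $s$, cf. [13, Sect. 3]. For $\nu>0$ this means

$$u_\nu=\mathbb P_{[a,0]}\Big(\frac{\mu-\varphi_\nu}\nu\Big)+\mathbb P_{[0,b]}\Big(\frac{-\mu-\varphi_\nu}\nu\Big), \tag{2.3}$$

where $\mathbb P$ denotes projection onto an interval. For $\nu=0$ and $\bar\varphi\not\equiv\pm\mu$, it means $\bar u=U(\bar\varphi)$, where $U$ equals $b$ on $(-\infty,-\mu)$, $0$ on $[-\mu,\mu]$, and $a$ on $(\mu,\infty)$.

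**Definition 1** (as in [13]). A point $s\in(0,T)$ is a *switching point* of $u_\nu$ if $\varphi_\nu-l$ changes sign at $s$ for one of the levels $l\in\{-\mu-\nu b,\,-\mu,\,\mu,\,\mu-\nu a\}$.

Following [1, 12], we construct targets from their residuals by

$$Y(p)=S\,U(\Phi p)-p.$$

**Lemma 2.** Let $p\in L^2(0,1)$ satisfy $\Phi p\not\equiv\pm\mu$. For $y_\Omega=Y(p)$, the optimal control of (P$_0$) is unique and $\bar p=p$. If $p\in C[0,1]$, then $Y(p)\in C[0,1]$. The map $Y$ is $L^2$-continuous at $p$. For each $\nu\ge0$, the map $y_\Omega\mapsto p_\nu$ is nonexpansive in $L^2(0,1)$.

*Proof.* The control $U(\Phi p)$ satisfies the optimality condition, and $\bar p$ is unique. This gives the first claim. For bounded $u$, the coefficients of $Su$ are $O(k^{-2})$, so $Su$ is continuous. The set $\{|\Phi p|=\mu\}$ is countable, so the continuity of $Y$ follows by dominated convergence.

Finally, for two targets, (2.1) and the pointwise optimality condition give $(p_\nu-p_\nu',S(u_\nu-u_\nu'))\le0$. Hence $\|p_\nu-p_\nu'\|\le\|y_\Omega-y_\Omega'\|$. ∎

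### 2.3. A basic estimate

Assume that $\bar\varphi$ is not constant. For $\nu>0$ we abbreviate

$$v=u_\nu-\bar u,\qquad z=Sv=p_\nu-\bar p,\qquad \psi=\Phi z=\varphi_\nu-\bar\varphi,\qquad \delta=\big||\bar\varphi|-\mu\big|.$$

The following lemma is a variant of standard estimates [3, 14].

**Lemma 3.** Almost everywhere on $\{v\ne0\}$,

$$\delta\le(b-a)\nu+|\psi|,\qquad v\psi\le(b-a)\nu|v|. \tag{2.4}$$

Moreover, with $C$ independent of $y_\Omega$,

$$\|z\|^2+\int_0^T(\delta+|\psi|)|v|\,ds\le C\nu\|v\|_{L^1}, \tag{2.5}$$

$$\|z\|\le C\nu^{1/2},\qquad \|\psi\|_{L^\infty(0,T)}\le C\nu^{1/4}. \tag{2.6}$$

*Proof.* If $v>0$, then either $\bar\varphi>\mu$ and $\bar\varphi+\psi<\mu+A\nu$, or $|\bar\varphi|\le\mu$ and $\bar\varphi+\psi<-\mu$. The case $v<0$ is symmetric. In all cases

$$\operatorname{sign}(v)\,\psi\le(b-a)\nu-\delta.$$

This implies (2.4), and also $\delta+|\psi|\le3(b-a)\nu-2\operatorname{sign}(v)\psi$. We multiply the last inequality by $|v|$ and use $\int v\psi=\|z\|^2$. This proves (2.5) and the first part of (2.6). The second part follows by summing $|z_k|\le C\min\{\|z\|,k^{-2}\}$. ∎

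Now let $\bar s\in(0,T)$ be a zero of order $n$ of $f=\bar\varphi-\mu$. Near $\bar s$ we regard $f,\psi,v$ as functions of $\tau=s-\bar s$, so that

$$f(\tau)=\Lambda\tau^n+O(|\tau|^{n+1}),\qquad\Lambda\ne0.$$

We put $\sigma=0$ for even $n$ and $\sigma=1$ for odd $n$. Fix a compact interval $I\subset(0,T)$, centered at $\bar s$, on which $\bar\varphi\ge\mu/2$ and $|f|\ge c|\tau|^n$. For small $\nu$, (2.3) and (2.6) give

$$v=A\Big(\mathbf 1_{\{f>0\}}-\mathbb P_{[0,1]}\Big(\frac{f+\psi}{A\nu}\Big)\Big)\quad\text{on }I, \tag{2.7}$$

and every switching point of $u_\nu$ in $I$ satisfies

$$0\le f+\psi\le A\nu. \tag{2.8}$$

## 3. Upper bounds for $\nu\to0$

### 3.1. Adjoint states with prescribed zeros

**Lemma 4.** Let $s_1>s_2>\dots>0$ and $\sum s_i<\infty$. Then there is $q\in L^2(0,1)\setminus\{0\}$ with $\Phi q(s_i)=0$ for all $i$.

*Proof.* (a) We first prove an estimate of the kind familiar from Müntz theory [2, 11]. Let $\beta_i=1/(4s_i)$, and let $N$ be so large that $\sum_{i\ge N}1/\beta_i\le1/128$. We claim that every finite sum $F(r)=\sum_{i=N}^{N'}c_ie^{-\beta_ir}$ satisfies

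$$|F(r)|\le Ce^{-\beta_Nr/4}\|F\|_{L^2(0,\infty)},\qquad r\ge1/4, \tag{3.1}$$

with an absolute constant $C$. Put

$$\hat F(\zeta)=\sum_{i=N}^{N'}\frac{c_i}{\zeta-\beta_i},\qquad B(\zeta)=\prod_{i=N}^{N'}\frac{\beta_i-\zeta}{\beta_i+\zeta}.$$

The function $B\hat F$ belongs to the Hardy space $H^2$ of the right half plane. On the imaginary axis, $|B|=1$ and $-\hat F$ is the Fourier transform of $F$. Therefore

$$|B\hat F(\zeta)|\le(2\operatorname{Re}\zeta)^{-1/2}\|F\|_{L^2(0,\infty)}.$$

Let $\Gamma$ be the boundary of $\{\operatorname{Re}\zeta\ge\beta_N/2,\ |\operatorname{Im}\zeta|\le\operatorname{Re}\zeta\}$. On $\Gamma$ we have $|\beta_i-\zeta|\ge\beta_i/2$. Hence $|\beta_i+\zeta|^2/|\beta_i-\zeta|^2\le1+16\operatorname{Re}\zeta/\beta_i$, and so $|B|^{-1}\le e^{\operatorname{Re}\zeta/16}$. For $r\ge1/4$ it follows that

$$|e^{-\zeta r}/B(\zeta)|\le e^{-\beta_Nr/4}e^{-\operatorname{Re}\zeta/16}\quad\text{on }\Gamma.$$

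Inserting both bounds in $F(r)=\frac1{2\pi i}\int_\Gamma\hat F(\zeta)e^{-\zeta r}d\zeta$ proves (3.1).

Let $g(x)=F(x^2)$. For large $N$, (3.1) gives $\|F\|_{L^2(0,\infty)}\le2\|F\|_{L^2(0,1/4)}\le2\|g\|$. Thus

$$|g(x)|\le Ce^{-\beta_Nx^2/4}\|g\|,\qquad x\ge1/2. \tag{3.2}$$

(b) For $q\in L^2(0,1)$ put $w_q(x)=\sum q_k\cos(\rho_kx)$, $x>0$. The map $q\mapsto w_q|_{(0,1)}$ is an isomorphism of $L^2(0,1)$. The set $\{\pm\rho_k\}$ is uniformly separated, so Ingham's upper inequality [8] gives $\|w_q\|_{L^2(l,l+1)}\le C\|q\|$, uniformly in $l$. Termwise integration shows

$$\Phi q(s)=(\pi s)^{-1/2}\int_0^\infty e^{-x^2/(4s)}w_q(x)\,dx. \tag{3.3}$$

For $g$ as in (a), define $\tilde g\in L^2(0,1)$ by $(\tilde g,w_q)=\int_0^\infty gw_q\,dx$ for all $q$. By (3.2) we can fix $N$ such that, for all these $g$,

$$\|\tilde g-g\|\le\tfrac15\|g\|,\qquad \|g\|_{L^2(1/2,1)}\le\tfrac15\|g\|.$$

Then $\|\tilde g\|_{L^2(1/2,1)}\le\frac12\|\tilde g\|$. The closure of the space of all $\tilde g$ therefore contains no nonzero function supported in $[1/2,1]$, so it has infinite codimension. By (3.3), the $q$ with $\Phi q(s_i)=0$ for all $i\ge N$ form an infinite-dimensional space. A nonzero element of it satisfies the remaining $N-1$ conditions. ∎

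Next we remove all additional zeros. The comparison in the first half of the proof is a discrete form of a standard argument for perfect splines, cf. [9].

**Lemma 5.** Let $s_1>s_2>\dots>0$ be a finite or summable sequence. Then there is $q\in L^2(0,1)$ such that the zeros of $\Phi q$ in $(0,\infty)$ are exactly the $s_i$, and all are simple.

*Proof.* The finite case is Lemma 1(iii). Otherwise take $q^0$ from Lemma 4 and put $\omega_k=|q^0_k|+2^{-k}$.

By the Hobby–Rice theorem [7], any $N$ integrable functions on an interval are orthogonal to some function $\eta$ with values $\pm1$ and at most $N$ sign changes. We apply it on $(0,\infty)$ to the step functions that equal $\omega_ke^{-\lambda_ks_i}$ on $(k-1,k)$, for $i\le N$. The coefficients

$$q^N_k=\omega_k\int_{k-1}^k\eta\,dx$$

define $q^N\in L^2(0,1)$ with $\Phi q^N(s_i)=0$ for $i\le N$.

For $|\vartheta|\le1$, the function $\omega_k\eta-\vartheta q_k^0$ has the sign of $\eta$ on $(k-1,k)$. So the sequence $(q^N_k-\vartheta q^0_k)$ is nonzero and has at most $N$ sign changes. By Lemma 1(i), $\Phi q^N-\vartheta\Phi q^0$ vanishes only at $s_1,\dots,s_N$. Since $\vartheta\in[-1,1]$ is arbitrary, $|\Phi q^N|\ge|\Phi q^0|$. As $|q_k^N|\le\omega_k$, a subsequence of $(q^N)$ converges in $L^2$ to some $q$, and $q\ne0$.

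Put $g_N=e^{-s}\Phi q^N$, $g=e^{-s}\Phi q$, and $s_0=c_0^N=\infty$. Each of $g_N,g_N',g_N''$ vanishes at infinity and has at most $N$ zeros by Lemma 1(i). By Rolle's theorem, $g_N'$ has exactly one zero $c_i^N$ in $(s_i,s_{i-1})$, and $g_N''$ has exactly one zero in $(c_i^N,c^N_{i-1})$, for $1\le i\le N$. Hence $|g_N|$ is quasi-concave on $(s_i,s_{i-1})$, and $|g_N'|$ is quasi-concave on $(c_i^N,c^N_{i-1})$.

Quasi-concavity is preserved in the limit. A nonzero analytic function whose modulus is quasi-concave on an open interval has no zero there. Thus $g\ne0$ on each $(s_i,s_{i-1})$.

The points $c_i^N$ and $c_{i+1}^N$ maximize $|g_N|$ on the two intervals adjacent to $s_i$, and $g(s_i)=0$. They therefore stay away from $s_i$ as $N\to\infty$. Consequently $|g'|$ is quasi-concave near $s_i$, and $g'(s_i)\ne0$. ∎

### 3.2. Convergence of switching points

**Lemma 6.** In the setting of Section 2.3, $\int_I|\tau|^\sigma|v|\,ds\le C\|z\|$ for all small $\nu$.

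*Proof.* Let $\Theta=\bar\varphi\,(\bar\varphi^2-\mu^2)$. By (2.6), $|\psi|\le\mu$ for small $\nu$. Then $u_\nu\le0$ where $\bar\varphi>0$, and $u_\nu\ge0$ where $\bar\varphi<0$. Together with $\bar u=U(\bar\varphi)$ and $a\le u_\nu\le b$, this gives $\Theta v\ge0$.

In the disc $|s-T|<T$ we have $|s|^2<2T\operatorname{Re}s$. By (2.2), $s^2\Theta(s)$ is bounded there, and it does not vanish identically. The Blaschke condition shows that the zeros of $\Theta$ in $(0,T)$ have a finite sum.

We apply Lemma 5 to the points of $(0,T)$ at which $\Theta$ changes sign. After replacing $q$ by $-q$ if necessary, $\Phi q$ has the sign of $\Theta$ almost everywhere in $(0,T)$. Hence

$$\int_0^T|\Phi q|\,|v|\,ds=(z,q)\le\|q\|\,\|z\|.$$

Since $q$ is independent of $\nu$ and $|\Phi q|\ge c|\tau|^\sigma$ on $I$, the claim follows. ∎

**Theorem 1.** Let $y_\Omega\in L^2(0,1)$, and let $\bar s\in(0,T)$ be a zero of finite order $n$ of $\bar\varphi-\mu$. There are a neighborhood $I$ of $\bar s$ and constants $C,\nu_0>0$ such that

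$$|s-\bar s|\le C\nu^{1/(2\kappa_n)}$$

whenever $0<\nu<\nu_0$, $s\in I$, and $\mu\le\varphi_\nu(s)\le\mu-\nu a$. In particular, this holds for all switching points of $u_\nu$ in $I$.

*Proof.* Put $\varepsilon=\nu^{1/2}$. By (2.6) and Lemma 6,

$$\|\psi\|_{C^2(I)}\le C\varepsilon,\qquad\int_I|\tau|^\sigma|v|\,ds\le C\varepsilon. \tag{3.4}$$

Let $\tau\ne0$ satisfy (2.8). The relations (2.7), (2.8) and (3.4) are invariant under $\tau\mapsto-\tau$ and under $(f,\psi,v)\mapsto(-f,A\nu-\psi,-v)$. We may therefore assume $\tau>0$ and $\Lambda>0$. Then

$$c\tau^n\le A\varepsilon^2-\psi(\tau). \tag{3.5}$$

For $n=1$ this proves the claim.

Let $n$ be even. Since $v=A$ almost everywhere on $\{f+\psi\le0\}$, (3.4) provides $\tau_+\in(0,C\varepsilon]$ with $(f+\psi)(\tau_+)>0$. So $\psi(\tau_+)\ge-C\varepsilon^2$, and $\psi(\tau)\ge-C(\varepsilon^2+\varepsilon\tau)$. By (3.5), either $\tau\le\varepsilon$ or $\tau^{n-1}\le C\varepsilon$.

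Let $n\ge3$ be odd. By (3.4), there are a constant $K$ and points $\tau_\pm$ with $\pm\tau_\pm\in[\varepsilon^{1/2},K\varepsilon^{1/2}]$ and $|v(\tau_\pm)|<A$. Then $(f+\psi)(\tau_+)>0$ and $(f+\psi)(\tau_-)<A\nu$, so that

$$\pm\psi(\tau_\pm)\ge-C(\varepsilon^{n/2}+\varepsilon^2).$$

If $\tau\le\tau_+$, we are done. Otherwise, linear extrapolation from $\tau_\pm$ with its second-order remainder gives

$$\psi(\tau)\ge-C(\varepsilon^{n/2}+\varepsilon^2)\varepsilon^{-1/2}\tau-C\varepsilon\tau^2\ge-C\big(\varepsilon^{(n-1)/2}\tau+\varepsilon\tau^2\big).$$

Since $\varepsilon^2\le\varepsilon\tau^2$, (3.5) yields $\tau\le C\max\{\varepsilon^{1/2},\varepsilon^{1/(n-2)}\}=C\varepsilon^{1/\kappa_n}$. ∎

## 4. Lower bounds for $\nu\to0$

We fix $n\ge1$ and $\bar s\in(0,T)$. Throughout this section, $m$ is a multiple of $4$ with $m\ge\max\{12,2n\}$.

### 4.1. A cluster of switching points

The function $V$ in the next lemma will be the limit of the rescaled control error in the cluster.

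**Lemma 7.** There are a monic polynomial $Q$ of degree $2m$ with $2m$ simple real zeros, a polynomial $R$ of degree at most $m-2$, and $\theta>0$ such that $0<Q+R<\theta$ at some point and

$$V=\mathbf 1_{\{Q>0\}}-\mathbb P_{[0,1]}\Big(\frac{Q+R}\theta\Big)$$

satisfies

$$\int_{\mathbb R}V\xi^j\,d\xi=0\quad(0\le j<m),\qquad\int_{\mathbb R}V\xi^m\,d\xi\ne0.$$

The sign of the last integral can be prescribed.

*Proof.* Take points $x_1<y_1<\dots<x_m<y_m$ with $x_i=-y_{m+1-i}$. Put $P(\xi)=\prod_i(\xi-y_i)$ and $Q(\xi)=P(\xi)P(-\xi)$, so that $\{Q<0\}=\bigcup_i(x_i,y_i)$. We look for $R=\theta/2+\tilde R$, where $\tilde R$ is even and of degree at most $m-2$. Then $V$ is even, and its odd moments vanish.

For small $(\tilde R,\theta)$ and $|\eta|\le1/2$, let $\tilde x_i,\tilde y_i$ be the zeros of $Q+\tilde R+\theta\eta$. The projection in the definition of $V$ is the average over $\eta$ of $\mathbf 1_{\{Q+\tilde R+\theta\eta>0\}}$. Hence, for each polynomial $G$,

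$$\int VG'\,d\xi=\int_{-1/2}^{1/2}\sum_i\Big(\big[G(\tilde y_i)-G(y_i)\big]-\big[G(\tilde x_i)-G(x_i)\big]\Big)d\eta. \tag{4.1}$$

The right-hand side is smooth near $(\tilde R,\theta)=(0,0)$, even in $\theta$, and zero at the origin. Its derivative there in the direction $\tilde R$ is

$$-\sum_{Q(\xi)=0}\frac{G'(\xi)\tilde R(\xi)}{|Q'(\xi)|}.$$

This bilinear form in $(G',\tilde R)$ is definite on the even polynomials of degree at most $m-2$. By the implicit function theorem, there is $\tilde R=O(\theta^2)$ for which all moments of $V$ of order below $m$ vanish. For small $\theta>0$ we have $0<Q+R<\theta$ at the zeros of $Q$.

Now take $G'=P$. The polynomials $Q$ and $Q+\tilde R+\theta\eta$ differ only in degrees up to $m-2$. By Newton's identities, their zeros have the same power sums up to order $m+1$. So the two brackets in (4.1) have opposite sums over $i$. Using $G'(y_i)=0$ and $\tilde y_i-y_i=-\theta\eta/Q'(y_i)+O(\theta^2)$, we obtain

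$$\int V\xi^m\,d\xi=\int VP\,d\xi=\frac{\theta^2}{12}\,\Sigma+O(\theta^3),\qquad\Sigma=\sum_{i=1}^m\frac1{P'(y_i)P(-y_i)^2}.$$

It remains to show that $\Sigma$ takes both signs. In each of the next two limits, the other $y_i$ stay fixed.

If $y_{m/2}\nearrow0$, only the term $i=m/2$ is unbounded. Its sign is $(-1)^{m/2}=1$, so $\Sigma\to+\infty$.

If $y_1\searrow-y_m$, only the terms $i=1$ and $i=m$ are unbounded, and

$$(y_1+y_m)^2\,\Sigma\to\frac{P'(y_1)+P'(y_m)}{P'(y_1)^2P'(y_m)^2},$$

evaluated in the limiting configuration. The numerator equals

$$2y_m\Big(\prod_{i=2}^{m-1}(y_m-y_i)-\prod_{i=2}^{m-1}(y_m-x_i)\Big),$$

which is negative. Hence $\Sigma\to-\infty$. ∎

### 4.2. Base points

Let $X_n$ be the set of all $p\in C[0,1]$ such that $p(1)=\mu$ and $\Phi p-\mu$ has a zero of order exactly $n$ at $\bar s$. By Lemma 1(iii), $X_n$ is not empty. It is open in a closed affine subspace of $C[0,1]$, and so it is a Baire space.

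The cluster will be created by splitting a zero of order $2m$. Consider $p^0\in\mathcal T$ with the following property.

**(B1)** The solutions of $|\Phi p^0|=\mu$ in $[0,T]$ are distinct interior points $\bar s,s_0,s_1,\dots,s_N$, with $N\ge0$. The points $s_1,\dots,s_N$ are simple solutions. The leading Taylor terms of $\Phi p^0-\mu$ at $\bar s$ and $s_0$ are $\Lambda(s-\bar s)^n$ and $\Lambda_0(s-s_0)^{2m}$, with $\Lambda\ne0$ and $\Lambda_0>0$.

For $1\le i\le N$, put $w_i=A/|(\Phi p^0)'(s_i)|$ if $\Phi p^0(s_i)=\mu$, and $w_i=b/|(\Phi p^0)'(s_i)|$ otherwise. On $L^2(0,1)$ define

$$\langle q,\tilde q\rangle=(q,\tilde q)+\sum_{i=1}^Nw_i\,\Phi q(s_i)\,\Phi\tilde q(s_i),\qquad L(q)=(\Phi q)^{(m)}(s_0),\qquad\ell_j(q)=(\Phi q)^{(j)}(\bar s),$$

and the closed subspaces

$$H_0=\{q:(\Phi q)^{(j)}(s_0)=0\text{ for }0\le j<m\},\qquad H_1=H_0\cap\ker\ell_0,\qquad H_2=H_1\cap\ker\ell_1.$$

Let $g_j\in H_j$ be determined by $\langle g_j,q\rangle=L(q)$ for all $q\in H_j$. Our second requirement is

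**(B2)** $\ell_j(g_j)\ne0$ for $j=0,1,2$.

**Definition 2.** A function $p^0\in\mathcal T$ satisfying (B1) and (B2) is a *base point*.

**Lemma 8.** Every $p\in X_n$ is a uniform limit of base points.

*Proof.* By density and Lemma 1(iii), we may assume $p\in X_n\cap\mathcal T$. We make three arbitrarily small changes to $p$.

(a) For $s_0\searrow0$, choose indices $k_0,\dots,k_{2m}$ with $\lambda_{k_i}s_0\to i+1$. We look for $q$ in the span of $\chi_1,\dots,\chi_{n+1},\chi_{k_0},\dots,\chi_{k_{2m}}$ such that

$$(\Phi q)^{(j)}(\bar s)=0\quad(0\le j\le n),\qquad s_0^j(\Phi q)^{(j)}(s_0)=s_0^j(\mu-\Phi p)^{(j)}(s_0)\quad(0\le j\le2m).$$

The right-hand sides tend to zero, because $\Phi p$ is entire and $\Phi p(0)=\mu$. The matrix of the system tends to a block triangular matrix. Its diagonal blocks have the entries $(-\lambda_k)^je^{-\lambda_k\bar s}$ and $(-i-1)^je^{-i-1}$, so they are invertible matrices of Vandermonde type. Hence $q$ exists and tends to zero uniformly. After replacing $p$ by $p+q$, the function $\Phi p-\mu$ vanishes at $s_0$ to order at least $2m+1$.

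(b) By Lemma 1(iii), take $q\in\mathcal T$ such that the only real zeros of $\Phi q$ are $\bar s$, of order $n$, and $s_0$, of order $2m$. Choose its sign so that $(\Phi q)^{(2m)}(s_0)>0$.

Away from these two points, $|\Phi(p+\eta q)|=\mu$ means $(\pm\mu-\Phi p)/\Phi q=\eta$. Choose a small $\eta>0$ that is a regular value of both quotients and is not attained at $0$ or $T$. Then $p+\eta q$ satisfies (B1). The number of solutions is finite by analyticity.

(c) By Lemma 1(iii), we can prescribe small changes of the slopes at $s_1,\dots,s_N$, while keeping the values there and the leading terms at $\bar s$ and $s_0$. The change of the trace is then at most $\frac12\big||\Phi p^0|-\mu\big|$ on $[0,T]$, where $p^0$ is the function obtained in (b). So (B1) is preserved, and $w=(w_i)$ can be varied in an open set. Since $\ell_j(g_j)$ is analytic in $w\in(0,\infty)^N$, it suffices to show that it does not vanish identically.

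Let $w_1=\dots=w_N\to\infty$. The identity $\langle g_j,g_j\rangle=L(g_j)$ shows that $g_j$ is bounded and $\Phi g_j(s_i)\to0$. Therefore $g_j$ converges weakly to the $L^2$-representative $g$ of $L$ on

$$\{q\in H_j:\Phi q(s_1)=\dots=\Phi q(s_N)=0\}.$$

For $N=0$ we simply have $g=g_j$. By Lemma 1(iii), $g\ne0$.

The last space is defined by $D=m+j+N$ functionals of the form $q\mapsto\sum_kq_k(-\lambda_k)^le^{-\lambda_ks}$, and $L$ has the same form. The function $g$ is a linear combination of their $D+1$ Riesz vectors. So its coefficients are $W(\lambda_k)/\|\chi_k\|^2$, where $W$ has at most $D$ real zeros by Lemma 1(ii). By Lemma 1(i), $\Phi g$ has at most $D$ zeros. The constraints already account for $D$ zeros, and hence $\ell_j(g)\ne0$. ∎

### 4.3. Passing to the limit $h\to0$

Fix a base point $p^0$. By Lemma 7 and (B2), we can choose $Q,R,\theta$ such that

$$\gamma:=\frac A{m!}\int V\xi^m\,d\xi\qquad\text{satisfies}\qquad\Lambda\,\gamma\,\ell_\sigma(g_\sigma)<0. \tag{4.2}$$

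For small $h>0$, Lemma 1(iii) gives $p^h=p^0+O(h)$ in a fixed finite-dimensional subspace of $\mathcal T$ with the following Hermite data. The derivatives of $\Phi p^h$ and $\Phi p^0$ agree up to order $n$ at $\bar s$, and up to order $1$ at $s_1,\dots,s_N$. The Taylor polynomial of degree $2m$ of $\Phi p^h-\mu$ at $s_0$ is $\Lambda_0h^{2m}Q((s-s_0)/h)$.

We use the notation of Section 2.3 with

$$y_\Omega=Y(p^h),\qquad\nu=\frac{\Lambda_0\theta}A\,h^{2m},\qquad\varepsilon=h^{m+1}.$$

Thus $\bar\varphi=\Phi p^h$ depends on $h$. There are disjoint compact intervals $I,I_0,\dots,I_N\subset(0,T)$, centered at $\bar s,s_0,\dots,s_N$, and a constant $K_0$, all independent of small $h$, such that $|\bar\varphi|\ge\mu/2$ on these intervals and

$$\begin{aligned}&\delta\ge c|s-\bar s|^n\ \text{ on }I,&&\delta\ge c|s-s_i|\ \text{ on }I_i\quad(i\ge1),\\&\delta\ge c|s-s_0|^{2m}\ \text{ on }I_0\cap\{|s-s_0|\ge K_0h\},\quad&&\delta\ge c\ \text{ outside the intervals}.\end{aligned} \tag{4.3}$$

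We write $J=(0,T)\setminus I_0$.

**Lemma 9.** Every sequence $h\to0$ has a subsequence along which $z/\varepsilon\rightharpoonup z_*\in H_0$ and the finite limits

$$M_j=\lim\varepsilon^{-1}\int_Iv\,\tau^j\,ds,\qquad j=0,1,$$

exist. They satisfy

$$\langle z_*,q\rangle=\gamma L(q)+M_0\ell_0(q)+M_1\ell_1(q)\qquad\text{for all }q\in H_0. \tag{4.4}$$

Moreover, $M_1=0$ if $n=1$ or $n$ is even.

*Proof.* (a) *First bounds.* By (2.4), (2.6) and (4.3), $v$ vanishes outside the intervals. On the intervals, $\delta\le Ch^m$ wherever $v\ne0$. Since $m\ge2n$, the part of the support of $v$ in $J$ lies within $Ch^2$ of $\bar s,s_1,\dots,s_N$. For $K\ge K_0$, (4.3) and (2.5) give

$$\|v\|_{L^1}\le Ch^2+2AKh+C(Kh)^{-2m}\int\delta|v|\le Ch^2+2AKh+CK^{-2m}\|v\|_{L^1}.$$

A large fixed $K$ yields $\|v\|_{L^1}\le Ch$. Then (2.5) becomes

$$\|z\|^2+\int_0^T(\delta+|\psi|)|v|\,ds\le Ch^{2m+1}. \tag{4.5}$$

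(b) *The cluster.* For $s=s_0+h\xi\in I_0$ put

$$Q_h(\xi)=\frac{\bar\varphi(s)-\mu}{\Lambda_0h^{2m}},\qquad\Psi_h(\xi)=\frac{\psi(s)}{\Lambda_0h^{2m}},\qquad V_h(\xi)=\frac{v(s)}A,$$

and let $V_h=0$ for other $\xi$. As in (2.7),

$$V_h=\mathbf 1_{\{Q_h>0\}}-\mathbb P_{[0,1]}\Big(\frac{Q_h+\Psi_h}\theta\Big).$$

We have $Q_h\to Q$ locally uniformly. Let $R_h$ be the Taylor polynomial of degree $m-1$ of $\Psi_h$ at $0$. By (4.5),

$$|\Psi_h-R_h|\le Ch^{1/2}|\xi|^m,\qquad\int|\Psi_h|\,|V_h|\,d\xi\le C.$$

We claim that $(R_h)$ is bounded. Otherwise, a subsequence tends to infinity in norm and, after normalization, converges to some $\hat R\ne0$. Fatou's lemma then gives

$$\int|\hat R|\,\big|\mathbf 1_{\{Q>0\}}-\mathbf 1_{\{\hat R>0\}}\big|\,d\xi=0.$$

This is impossible, since $Q$ has $2m$ sign changes and $\deg\hat R<m$.

Where $V_h\ne0$, we now have $|Q_h|\le\theta+|\Psi_h|\le C(1+|\xi|^m)$. By (4.3), the supports of the $V_h$ are uniformly bounded.

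For $j<m$, choose $q\in\mathcal T$ such that $\Phi q=(s-s_0)^j+O(|s-s_0|^m)$, and such that $\Phi q$ vanishes at $s_1,\dots,s_N$ and to order $n$ at $\bar s$. Then $|\Phi q|\le C\delta$ on $J$. By (2.1) and (4.5),

$$Ah^{j+1}\int V_h\xi^j\,d\xi=(z,q)+O(h^{m+1})=O(h^{m+1/2}).$$

So the moments of $V_h$ of order below $m$ tend to zero.

Let $\hat R$ be a limit point of $(R_h)$ and $\hat V$ the corresponding limit of $V_h$. Then $\int(\hat V-V)(\hat R-R)\,d\xi=0$. The integrand is non-positive, and it is negative where $0<Q+R<\theta$ and $\hat R\ne R$. Hence $\hat R=R$.

We have shown $R_h\to R$ and $V_h\to V$ in $L^1$. Since $\psi^{(j)}(s_0)=\Lambda_0h^{2m-j}R_h^{(j)}(0)$ for $j<m$, and $\deg R\le m-2$, it follows that

$$\psi^{(j)}(s_0)=o(\varepsilon),\qquad0\le j<m. \tag{4.6}$$

Taylor expansion at $s_0$ gives, uniformly in $q\in H_0$,

$$\int_{I_0}v\,\Phi q\,ds=\varepsilon\big(\gamma L(q)+o(1)\|q\|\big). \tag{4.7}$$

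(c) *The size of $z$.* By (4.6) and Lemma 1(iii), there is $\tilde z\in\mathcal T$ with $\|\tilde z\|=o(\varepsilon)$, $z-\tilde z\in H_0$, and $|\Phi\tilde z|\le o(\varepsilon)\delta$ on $J$. From (4.7), (2.4) and (4.5),

$$(z,z-\tilde z)=\int_{I_0}v\,\Phi(z-\tilde z)+\int_Jv\psi-\int_Jv\,\Phi\tilde z\le C\varepsilon\|z-\tilde z\|+C\nu h^2+o(\varepsilon^2).$$

As $\nu h^2\le C\varepsilon^2$, we get $\|z\|\le C\varepsilon$. Along a subsequence, $z/\varepsilon\rightharpoonup z_*$, and $z_*\in H_0$ by (4.6).

(d) *The limit equation.* Let $i\ge1$ and $\bar\varphi(s_i)=\mu$, with slope $k=\bar\varphi'(s_i)$. By (2.4), the support of $v$ in $I_i$ lies within $C\varepsilon$ of $s_i$. Since $\nu=o(\varepsilon)$,

$$v(s_i+\varepsilon\xi)\to A\big(\mathbf 1_{\{k\xi>0\}}-\mathbf 1_{\{k\xi+\Phi z_*(s_i)>0\}}\big)\quad\text{for almost all }\xi.$$

Therefore $\varepsilon^{-1}\int_{I_i}v\,\Phi q\to-w_i\,\Phi z_*(s_i)\,\Phi q(s_i)$. The same limit is obtained if $\bar\varphi(s_i)=-\mu$. With (2.1) and (4.7), we find

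$$\varepsilon^{-1}\int_Iv\,\Phi q\,ds\to\langle z_*,q\rangle-\gamma L(q),\qquad q\in H_0.$$

By (4.5), $\int_I|\tau|^n|v|=o(\varepsilon)$. The values $\ell_0(q),\dots,\ell_{n-1}(q)$ can be prescribed freely in $H_0$. Hence the limits $M_j$ exist for all $j\ge0$, and $M_j=0$ for $j\ge n$.

By (2.7), $\tau^\sigma v$ has one sign on $I$, and its support shrinks to $\bar s$. So $M_j=0$ also for $j>\sigma$. Expanding $\Phi q$ at $\bar s$ gives (4.4). ∎

By the definition of $g_j$, equation (4.4) has the following consequences:

$$\begin{aligned}M_0=M_1=0&\ \Longrightarrow\ z_*=\gamma g_0,\\ \ell_0(z_*)=M_1=0&\ \Longrightarrow\ z_*=\gamma g_1,\\ \ell_0(z_*)=\ell_1(z_*)=0&\ \Longrightarrow\ z_*=\gamma g_2.\end{aligned} \tag{4.8}$$

Let $d$ be the largest distance from $\bar s$ of a switching point of $u_\nu$ in $I$, with $d=0$ if there is none. By (2.8), $d\to0$ as $h\to0$.

**Lemma 10.** There is $c>0$ such that $d\ge c\,\varepsilon^{1/\kappa_n}$ for all small $h$.

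*Proof.* Put $r=\varepsilon^{1/\kappa_n}$ and suppose that $d=o(r)$ along a sequence $h\to0$. We pass to a subsequence as in Lemma 9.

At an endpoint of $I$ we have $f+\psi>A\nu$ if $f>0$, and $f+\psi<0$ if $f<0$. Neither level is crossed for $|\tau|>d$. Thus, for $|\tau|>d$ in $I$,

$$f+\psi\ge A\nu\ \text{ if }f>0,\qquad f+\psi\le0\ \text{ if }f<0,\qquad v=0. \tag{4.9}$$

(a) *A switching point exists in $I$.* For odd $n$ this is clear. Let $n$ be even. If $M_0=0$, then (4.8) and (4.2) give $\Lambda\ell_0(z_*)<0$. Since $f(r)=o(\varepsilon)$, the values $(f+\psi)(r)$ and $f(r)$ have opposite signs, contrary to (4.9). So $M_0\ne0$, which forces $d>0$ for small $h$.

Let $\tau_h$ be a switching point with $|\tau_h|=d$. By (2.8), $\psi(\tau_h)=O(\nu+d^n)=o(\varepsilon)$. Hence

$$\ell_0(z_*)=0. \tag{4.10}$$

(b) *The case $n=1$.* Here $d=o(\varepsilon)$ gives $M_0=0$, so $z_*=\gamma g_0$. Then (4.10) contradicts (B2).

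(c) *An inequality for $n\ge2$.* By (2.8) and (4.9),

$$f(\tau)\big[(f+\psi)(\tau)-(f+\psi)(\tau_h)\big]\ge0\qquad\text{for }|\tau|>d.$$

We insert $\tau=\tau_h+\varrho\xi$, where $\xi\ne0$ is fixed and $r\le\varrho\to0$. Taylor expansion gives

$$\Lambda\xi^n\Big(\Lambda\xi^n+\frac{\psi'(\tau_h)}{\varrho^{n-1}}\,\xi+\frac{\varepsilon}{2\varrho^{n-2}}\big(\ell_2(z_*)+o(1)\big)\xi^2+o(1)\Big)\ge0. \tag{4.11}$$

The choice $\varrho=\varepsilon^{1/(n-1)}$ yields $\Lambda\xi^n(\Lambda\xi^n+\ell_1(z_*)\xi)\ge0$ for all $\xi$. Taking $|\xi|$ small, we find

$$\ell_1(z_*)=0\quad(n\text{ even}),\qquad\Lambda\ell_1(z_*)\ge0\quad(n\text{ odd}). \tag{4.12}$$

(d) *Even $n$.* By (4.10) and (4.8), $z_*=\gamma g_1$. Then (4.12) contradicts (B2).

(e) *Odd $n\ge3$.* If $M_1=0$, then $z_*=\gamma g_1$, and (4.12) contradicts (4.2). So $M_1\ne0$. Since $|\int_Iv\tau|\le Ad^2$, we obtain

$$d\ge c\,\varepsilon^{1/2}. \tag{4.13}$$

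For $n=3$ this contradicts $d=o(r)$.

Let $n\ge5$, so that $r^{n-2}=\varepsilon$. We claim that

$$\liminf\frac{\Lambda\psi'(\tau_h)}{\varepsilon r}>0. \tag{4.14}$$

If $\ell_1(z_*)\ne0$, this follows from (4.12). Otherwise $z_*=\gamma g_2$, and $\ell_2(z_*)\ne0$ by (B2). We take $\varrho=r$ in (4.11) and divide by $\xi^{n+1}>0$. The lower limit in (4.14) is then at least $-\Lambda^2\xi^{n-1}-\frac12\Lambda\ell_2(z_*)\xi$. This is positive for a small $\xi$ of suitable sign, which proves (4.14).

On $[-d,d]$ we have $\Lambda f'\ge0$ and $\psi'=\psi'(\tau_h)+o(\varepsilon r)$. By (4.14), $\Lambda(f+\psi)'\ge c\varepsilon r$ there. The points of $[-d,d]$ satisfying (2.8) therefore form an interval $E\ni\tau_h$ of length $|E|\le C\nu/(\varepsilon r)$.

In view of (4.9), on $I\setminus E$ the control $u_\nu$ equals $\bar u$ with its jump moved from $0$ to $\tau_h$. Hence

$$A(d-|E|)\le\Big|\int_Iv\,ds\Big|\le C\varepsilon.$$

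Since $r\ge\varepsilon^{1/3}$ and $m\ge12$, we conclude that $d\le C\varepsilon+Ch^{2m}\varepsilon^{-4/3}=o(\varepsilon^{1/2})$. This contradicts (4.13). ∎

### 4.4. Optimality of the exponents

So far the target depended on $\nu$. A category argument removes this dependence.

**Theorem 2.** Let $n\ge1$ and $\bar s\in(0,T)$. For all $p$ in a dense $G_\delta$ subset of $X_n$, the target $y_\Omega=Y(p)\in C[0,1]$ has the following properties.

(i) The optimal control of (P$_0$) is unique, its final state differs from $y_\Omega$, and $\bar\varphi-\mu$ has a zero of order exactly $n$ at $\bar s$.

(ii) There are positive $\nu_k\to0$ and switching points $\hat s_k\to\bar s$ of $u_{\nu_k}$ such that

$$|\hat s_k-\bar s|>\nu_k^{\frac1{2\kappa_n}+\frac1k}\qquad\text{for all }k\ge1.$$

Consequently, the exponent in Theorem 1 cannot be increased for any $n$, even for continuous targets.

*Proof.* By Lemma 2, (i) holds for every $p\in X_n$.

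Let $O_k$ be the set of all $p\in L^2(0,1)$ with non-constant $\Phi p$ such that, for $y_\Omega=Y(p)$ and some $\nu\in(0,1/k)$, the control $u_\nu$ has a switching point $s$ with

$$\nu^{\frac1{2\kappa_n}+\frac1k}<|s-\bar s|<\frac1k. \tag{4.15}$$

For fixed $\nu$, the function $\varphi_\nu$ depends continuously on $p$, locally uniformly in $s$, by Lemma 2. Sign changes persist under small perturbations. So $O_k$ is open in $L^2(0,1)$. By Baire's theorem, it remains to show that $O_k\cap X_n$ is dense in $X_n$.

Let $p\in X_n$ and $\eta>0$. Choose $m\ge k$ and, by Lemma 8, a base point $p^0$ with $\|p^0-p\|_\infty<\eta$. Lemma 10 gives

$$d\ge c\,\nu^{\frac1{2\kappa_n}+\frac1{2\kappa_nm}},\qquad d\to0.$$

Hence we can fix $h$ such that $p^h\in O_k$ and $\|p^h-p\|_\infty<\eta$.

The function $p^h$ satisfies all conditions defining $X_n$ except the one at $x=1$. We add $(\mu-p^h(1))x^l$ to it. This term has maximum norm below $\eta$ and tends to zero in $L^2$ as $l\to\infty$. By Lemma 1(iii), we restore the derivatives at $\bar s$ up to order $n$ with a further correction in $\mathcal T$ that vanishes at $x=1$ and tends to zero uniformly. For large $l$, the resulting function lies in $O_k\cap X_n$ and within $3\eta$ of $p$. ∎

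**Corollary 1.** There is $y_\Omega\in C[0,1]$ for which the error $\|Su_\nu-S\bar u\|$ of the final states is not $O(\nu^\beta)$ for any $\beta>1/2$.

*Proof.* Take $n=1$ in Theorem 2. By (2.8), $|\hat s_k-\bar s|\le C(\|Su_{\nu_k}-S\bar u\|+\nu_k)$ for large $k$. ∎

**Remark 1.** The condition $p(1)=\mu$ in $X_n$ is essential for $n=1$. If the target is continuous, $\bar\varphi$ is not constant, and $|\bar p(1)|\ne\mu$, then the proof of [13, Thm. 9] gives an exponent above $1/2$ for the final state. By (2.8), the same exponent holds at every simple switching point.

## 5. Extensions

(i) The substitution $(u,y_\Omega,a,b)\mapsto(-u,-y_\Omega,-b,-a)$ exchanges the levels $\mu$ and $-\mu$. Hence Theorems 1 and 2 carry over to zeros of $\bar\varphi+\mu$.

(ii) For targets in $L^2(0,1)$, the constraint at $x=1$ disappears, and slow convergence becomes typical in the sense of category.

**Theorem 3.** Let $\alpha>0$. For all $y_\Omega$ in a residual subset of $L^2(0,1)$, the control $\bar u$ has infinitely many switching points, and all solutions of $|\bar\varphi|=\mu$ in $(0,T)$ are simple. At each of them, the distance of the nearby switching points of $u_\nu$ is $O(\nu^{1/2})$, but it is not $O(\nu^\beta)$ for any $\beta>1/2$.

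*Proof.* For $\alpha>0$, every $\Phi p$ tends to zero as $s\to\infty$, so $\Phi p\not\equiv\pm\mu$. By Lemma 2, $Y$ is a homeomorphism of $L^2(0,1)$ with inverse $y_\Omega\mapsto\bar p$. We may therefore argue with residuals.

For each $k$ and each sign, the set of $p$ with $\pm\Phi p>\mu$ somewhere in $(0,1/k)$ is open. To see that it is dense, add $\pm Ml^{-1}(\chi_1+\dots+\chi_l)$ to a given $p\in\mathcal T$. This changes $\Phi p(0)$ by $\pm M$, while the added term tends to zero in $L^2$ as $l\to\infty$.

The set of $p$ for which all solutions of $|\Phi p|=\mu$ in $[1/k,T]$ are simple is open as well. It is dense by the regular value argument of Lemma 8(b), applied to $p+\eta\chi_1$. This proves the first two claims. The upper bound is Theorem 1.

For the lower bound, let $E\subset(0,T)$ be a compact interval with rational endpoints. Let $W_E$ be the open set of $p$ such that $(\Phi p)'\ne0$ on $E$ and $\Phi p=\mu$ at an interior point $\bar s(p)$ of $E$. This point depends continuously on $p$. Define $O_{E,k}\subset W_E$ like $O_k$, with $n=1$ and $\bar s=\bar s(p)$ in (4.15). Then $O_{E,k}$ is open.

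Every $p\in W_E$ is an $L^2$-limit of elements of the set $X_1$ belonging to $\bar s(p)$. By the proof of Theorem 2, $O_{E,k}$ is therefore dense in $W_E$. So $W_E\setminus O_{E,k}$ is nowhere dense. Removing these countably many sets, and their analogues for the level $-\mu$, completes the proof. ∎

## References

[1] C. Christof, *A bang-bang solution with infinitely many switching points for a parabolic boundary control problem with terminal observation*, arXiv:2506.12768.

[2] J. A. Clarkson and P. Erdős, *Approximation by polynomials*, Duke Math. J. 10 (1943), 5–11.

[3] N. von Daniels, *Tikhonov regularization of control-constrained optimal control problems*, Comput. Optim. Appl. 70 (2018); arXiv:1704.05797.

[4] A. Domínguez Corella and V. M. Veliov, *Hölder regularity in bang-bang type affine optimal control problems*, arXiv:2511.14459.

[5] K. Eppler and F. Tröltzsch, *On switching points of optimal controls for coercive parabolic boundary control problems*, Optimization 17 (1986).

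[6] K. Glashoff and E. Sachs, *On theoretical and numerical aspects of the bang-bang-principle*, Numer. Math. 29 (1977).

[7] C. R. Hobby and J. R. Rice, *A moment problem in $L_1$ approximation*, Proc. Amer. Math. Soc. 16 (1965), 665–670.

[8] A. E. Ingham, *Some trigonometrical inequalities with applications to the theory of series*, Math. Z. 41 (1936), 367–379.

[9] A. Pinkus, *$n$-Widths in Approximation Theory*, Springer, 1985.

[10] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*, Springer, 1976.

[11] L. Schwartz, *Étude des sommes d'exponentielles*, Hermann, 1959.

[12] F. Tröltzsch, *On the bang-bang principle for parabolic optimal control problems*, Ann. Acad. Rom. Sci. Ser. Math. Appl. 15 (2023).

[13] F. Tröltzsch and D. Wachsmuth, *On the switching behavior of sparse optimal controls for the one-dimensional heat equation*, Math. Control Relat. Fields 8 (2018); arXiv:1705.03191.

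[14] G. Wachsmuth and D. Wachsmuth, *Convergence and regularization results for optimal control problems with sparsity functional*, ESAIM Control Optim. Calc. Var. 17 (2011), 858–886.

Theorem numbers for [3] and [13] refer to the arXiv versions.
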